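# On the backbone of decimated random satisfiability formulas and the completeness of unit clause propagation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which variables of a partially decimated random $k$-satisfiability formula are logically implied by those already assigned. Unit clause propagation gives one candidate answer and the whitening core of the reference solution gives another. They are the two branches of a hysteresis loop found by Ricci-Tersenghi and Semerjian. We prove that, up to $o(N)$ of the $N$ variables, the implied set follows the lower branch and then passes to the upper one within $o(N)$ steps. In the planted ensemble this holds for every $k\ge3$ and every clause density at which the loop exists. In the uniform ensemble it holds for large $k$, from a large constant times $2^k/k$ up to the satisfiability threshold, with the density averaged over an arbitrarily short fixed interval. In that range the passage occurs strictly inside the loop, and a single assignment newly implies at least a third of the remaining variables.

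## I. Introduction

A solution of a constraint satisfaction problem can be sampled by visiting the variables in random order and drawing each one from its exact conditional marginal. This ideal decimation is the procedure that belief propagation guided algorithms try to imitate. Ricci-Tersenghi and Semerjian [1], continuing work with Montanari [2], computed its phase diagram for random satisfiability in terms of the clause density $\alpha$ and the fraction $\theta$ of assigned variables.

Besides thermodynamic transitions, they found a hysteresis loop. Unit clause propagation (UCP), run as $\theta$ grows, fixes a fraction $\phi(\theta)$ of the variables. Their backward algorithm, which starts from the complete solution and releases variables, retains a fraction $\psi(\theta)$, the whitening core [3]. On an interval $[\theta'_-,\theta'_+]$ the two fractions differ.

Neither is by definition the fraction of implied variables, that is, of the *backbone* [4] of the decimated formula. UCP can miss implications, as [1] points out. A core variable, for its part, may take the other value in a distant solution. Where in the loop does the backbone lie?

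For xor-satisfiability every marginal is $0$, $1/2$ or $1$, so the question is thermodynamic. It is settled by the analysis of [1], made rigorous by Chatterjee et al. [5]. In the random subcube model, Mora and Zdeborová [6] identified the time at which a single cluster remains. For satisfiability the closest work is by Coja-Oghlan and Pachon-Pinzon [7]. For large $k$, in a wide range of densities, they show that the solution set shrinks to a small diameter near $1-\theta=\alpha/(2^k\ln2)$, after which 99% of the marginals are within $2^{-k/2}$ of $0$ or $1$. They obtain exact implication of most variables in a later phase, from unit clauses. Molloy and Restrepo [8] relate the core to the variables frozen within one cluster. These results do not determine the backbone of a decimated satisfiability formula, which depends on every solution, however small the weight of its cluster.

We show that the backbone stays on the two branches and switches once from one to the other. We prove this for planted formulas with any $k\ge3$. We also prove it for uniform formulas with large $k$ and density above a large multiple of $2^k/k$, averaged over an interval. In the latter case the switching time remains positive up to the satisfiability threshold $\alpha_{\rm s}$. This distinguishes it from the condensation line of [1], which reaches $\theta=0$ at a density $\alpha_{\rm c}$ now known to be smaller than $\alpha_{\rm s}$ for large $k$ [9].

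The main tool is a pinning lemma for the *support* of a solution set. It is inspired by the pinning lemmas for probability measures [10, 11] and for linear systems [12]. The former do not see solutions of small weight, and the latter uses linearity. We make no assumption of replica symmetry.

Section II gives the definitions and the theorems, and Sec. III develops the general method. We apply it to the simpler planted ensemble in Sec. IV and to the uniform ensemble in Sec. V. Section VI lists what remains open. One estimate is proved in the Appendix.

## II. Logical implications in the thought experiment

### A. Definition of the decimated ensembles

A random $l$-clause consists of $l$ distinct, uniformly chosen variables of $[N]$ with independent uniform signs. Let $F$ contain a Poisson number, of mean $\alpha N$, of random $k$-clauses, and put $\lambda=\alpha k/2^k$.

- In the *uniform ensemble*, which is that of [1], the reference solution $\tau$ is drawn from the uniform measure $\mu_F$ on the $Z$ solutions of $F$. We take $\alpha$ below the satisfiability threshold $\alpha_{\rm s}\le2^k\ln 2$ [13]. Unsatisfiable formulas contribute zero to all expectations.
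- In the *planted ensemble*, $\tau$ is an independent uniform assignment and the clauses it violates are removed from $F$.

Let $D_t$ be the first $t$ variables in an independent uniform order, and let $S_t$ be the set of solutions agreeing with $\tau$ on $D_t$. An assignment *flips* the variables on which it differs from $\tau$.

Limits are taken as $N\to\infty$ with $k$ fixed. "W.h.p." means with probability tending to one, and random error terms $o(\cdot)$ are understood in probability. We write $x,y,c$ for the sizes of sets $X,Y,C$ divided by $N$.

### B. Three sets of frozen variables

The backbone $B_t$ is the set of variables that no element of $S_t$ flips.

A clause is *critical* if exactly one of its literals is true under $\tau$. The variable of that literal is its *head*, and the other variables form its *tail*. Warning propagation is the monotone map

$$W_t(X)=D_t\cup\{\text{heads of critical clauses whose tail is contained in }X\}.\tag{1}$$

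Its least fixed point $U_t$ is the set of variables assigned or fixed by UCP. Its greatest fixed point $K_t$ is the whitening core. The sets $B_t,U_t,K_t$ all increase with $t$.

Call $X$ *closed* at time $t$ if $W_t(X)\subseteq X$. The set on which an element of $S_t$ agrees with $\tau$ is closed, and so is any intersection of closed sets. In particular $B_t$ is closed and contains $U_t$.

We say that the backbone *switches at $T$* if, for every $\zeta>0$, w.h.p.

$$|B_t\,\triangle\,U_t|\le\zeta N\ \text{ for all }t\le T-\zeta N,\qquad |B_t\,\triangle\,K_t|\le\zeta N\ \text{ for all }t\ge T+\zeta N .$$

### C. Statement of the results

In the planted ensemble the loop is described by the scalar recursion that [1] obtained for xor-satisfiability. Set

$$f_\theta(x)=1-(1-\theta)e^{-\lambda x^{k-1}},\qquad R(x)=\lambda(k-1)(1-x)x^{k-2},\tag{2}$$

and let $\phi(\theta)$ and $\psi(\theta)$ be the smallest and largest fixed points of $f_\theta$ in $[0,1]$. The inequality $f_\theta(x)\le x$ is equivalent to $\theta\le\vartheta(x):=1-(1-x)e^{\lambda x^{k-1}}$, and $\vartheta'$ has the sign of $1-R$. The maximum of $R$ is at $x_*=\frac{k-2}{k-1}$. It exceeds one exactly when $\lambda>\lambda_*:=\big(\frac{k-1}{k-2}\big)^{k-2}$.

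For $\lambda\le\lambda_*$ the functions $\phi$ and $\psi$ therefore coincide and are continuous. For $\lambda>\lambda_*$, let $x_-<x_*<x_+$ solve $R=1$, and put $\theta'_+=\vartheta(x_-)$ and $\theta'_-=\max(0,\vartheta(x_+))$. Then $\phi$ is continuous and below $x_-$ on $[0,\theta'_+)$, and $\psi$ is continuous and above $x_+$ on $(\theta'_-,1]$. They coincide outside $[\theta'_-,\theta'_+]$. Inside this interval a third fixed point $\chi(\theta)$ lies between them. It is strictly decreasing in $\theta$, with $f_\theta(x)<x$ on $(\phi,\chi)$ and $f_\theta(x)>x$ on $(\chi,\psi)$.

**Theorem 1 (planted ensemble).** *Let $k\ge3$ and $\alpha>0$.*

(a) *If $\lambda\le\lambda_*$, then $\max_t|B_t\setminus U_t|=o(N)$.*

(b) *If $\lambda>\lambda_*$, there is a deterministic sequence $\theta_N\in[\theta'_-,\theta'_+]$ such that the backbone switches at $\theta_NN$. For fixed $\zeta>0$, $|B_t|/N$ equals $\phi(t/N)+o(1)$ uniformly for $t/N\le\theta_N-\zeta$, and $\psi(t/N)+o(1)$ uniformly for $t/N\ge\theta_N+\zeta$.*

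**Theorem 2 (uniform ensemble).** *For every $\varepsilon\in(0,1/100]$ there is $\lambda_0$ with the following property. Let $\lambda_02^k/k\le\alpha_1<\alpha_2<\alpha_{\rm s}$, and draw $\alpha$ uniformly from $[\alpha_1,\alpha_2]$. Let $T$ be the first time at which every element of $S_t$ flips fewer than $N/(2k)$ variables. Put $u_0=\alpha/(2^k\ln2)$.*

(a) *The backbone switches at $T$.*

(b) *W.h.p. $|1-T/N-u_0|\le\varepsilon u_0+1/N$.*

(c) *W.h.p. $|B_T\setminus B_{T-1}|\ge(N-T)/3$. Of the $N-T$ unassigned variables, a fraction at least $1-\varepsilon$ belongs to $B_T$, and a fraction at most $\varepsilon$ belongs to $U_T$.*

(d) $\lim_{\zeta\to0}\limsup_N\mathbb P(T\le\zeta N)=0$.

The hypothesis forces $k\ge\lambda_0/\ln2$. The average over $\alpha$ is needed only in Lemma 4.

## III. A cavity method for logical implications

This section applies to both ensembles, with $\alpha$ random in the uniform one. Let $t_1\le t_2$ be the smaller and the larger of two independent uniform times in $\{0,\dots,N\}$. A statement that holds w.h.p. at these times holds w.h.p. for all but a fraction $o(1)$ of the pairs of times.

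### A. Probing the solution set

Variables that can be flipped separately need not be flippable together, as a Hamming ball of radius one shows. We remove this obstacle by passing to a subset of the solutions.

Let $p_1,p_2,\dots$ be independent uniform literals, called *probes*, and start from $S^0=S_{t_2}$. If some element of $S^{i-1}$ satisfies $p_i$, we *accept* $p_i$ and let $S^i$ consist of all such elements. Otherwise $S^i=S^{i-1}$. Stop at a uniform $j\in\{1,\dots,J\}$, where $J=\lceil\ln\ln N\rceil$. Let $C$ be the set of variables that no element of $S^j$ flips. It is closed at time $t_2$, and hence at time $t_1$.

We call *admissible* the sets $\emptyset$, $[N]$, $C$, the sets $U_s,K_s,B_s$ for $s\in\{t_1,t_2\}$, and their images under a fixed number of applications of $W_{t_1}$ and $W_{t_2}$. For such a set $X$, let $X^I$ be the same set recomputed after adding the variables $I$ to both $D_{t_1}$ and $D_{t_2}$. Let $X(F+A)$ be the set recomputed after adding the clauses $A$. In both cases $\tau$, $j$ and the probes are kept.

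**Lemma 3.** *Let $X$ be admissible and let $I$ be an independent uniform set of $L$ variables, with $L$ fixed. W.h.p. the following hold.*

(a) *$|X^I\setminus X|=o(N)$. Moreover $X\subseteq X(F+A)\subseteq X^I$ whenever each clause of $A$ has a literal on $I$ that is true under $\tau$.*

(b) *Every assignment of $I$ that agrees with $\tau$ on $I\cap C$ extends to an element of $S^j$.*

*Proof.* (a) Use the same probes at every time $s$, obtaining sets $C_s$. Record the accepted probes as a word in $\{0,1\}^j$. This is the lexicographically largest word whose probes can be satisfied together in $S_s$. It can only decrease as $S_s$ shrinks, so it changes fewer than $2^J$ times. Between changes $C_s$ increases. Hence $\sum_s|C_{s+1}\triangle C_s|\le2^{J+1}N$.

Adding $I$ to $D_{t_2}$ amounts, in law, to advancing the time by at most $L$. Each value of $t_2$ has probability $O(1/N)$. So w.h.p. the word is unchanged and $|C^I\setminus C|=o(N)$.

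The solution set with $A$ added lies between the original one and the one with $I$ assigned. It therefore has the same word, which gives the inclusions for $C$. The sets $U,K,B$ are monotone in time and satisfy the inclusions by their definitions, so the same argument applies to them. Finally, (a) is preserved by $W_s$: the new critical clauses have their heads in $I$, and $o(N)$ variables occur in only $o(N)$ clauses.

(b) Let $g_i$ be the fraction of literals satisfied somewhere in $S^i$. It decreases with $i$, so $\mathbb E[g_j-g_{j+L}]\le L/J$. We may take $I$ to be the variables of $p_{j+1},\dots,p_{j+L}$. If these literals are separately but not jointly satisfiable in $S^j$, then one of them is rejected although it was satisfiable in $S^j$. This has probability at most $L^2/J$.

Summing over the $2^L$ choices of signs, the projection of $S^j$ on $I$ is w.h.p. a product set. It contains $\tau_I$, because assigning $I$ leaves the word unchanged. Its factor at each $i\notin C$ thus contains both values. ∎

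### B. Adding clauses

For a nonnegative function $\Phi$, which may also depend on $\tau$, the order, the times and the probes, the Mecke formula for Poisson processes gives

$$\mathbb E\sum_{a\in F}\Phi(F,a)=N\,\mathbb E\big[\alpha\,w_a\,\mathbb I(\tau\text{ satisfies }a)\,\Phi(F+a,a)\big].\tag{3}$$

On the right, $(F,\tau)$ is drawn from the ensemble and $a$ is an independent random clause. The weight is $w_a=1$ in the planted ensemble. In the uniform ensemble it is $w_a=1/\mu_F(a)\ge1$, where $\mu_F(a)$ is the probability of satisfying $a$.

**Lemma 4.** *In the uniform ensemble, with $I$ as in Lemma 3,*

$$\lim_{\delta\to0}\limsup_N\ \mathbb P\big(\text{some assignment of $I$ has $\mu_F$-probability at most }\delta\big)=0 .$$

*Proof.* Add random clauses one at a time to the empty formula. While it is satisfiable, at most $1+N\ln2/\ln(1/\delta)$ additions multiply $Z$ by a factor at most $\delta$. Because $\alpha$ is averaged, the number of clauses of $F$ takes each value with probability $O(1/N)$. Thus, for $L$ further random clauses,

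$$\mathbb P\big(\mu_F(a_1\wedge\dots\wedge a_L)\le\delta^L\big)=O(1/\ln(1/\delta))+o(1).$$

If a fraction $q$ of the literals have mass at most $\delta$ under some finite measure, then a random clause has mass at most $k\delta$ with probability at least $q^k-o(1)$. Replace $L$ random literals $l_i$ by clauses one at a time, using Jensen's inequality at each step. This gives

$$\mathbb P\big(\mu_F(l_1\wedge\dots\wedge l_L)\le\delta\big)^{k^L}\le\mathbb P\big(\mu_F(a_1\wedge\dots\wedge a_L)\le k^L\delta\big)+o(1).$$

A sum over the signs finishes the proof. ∎

We obtain the following *cavity principle*. Let $A$ be a tree of clauses, of fixed shape and signs, placed on random variables. If the event "$\tau$ satisfies $A$ and $\Phi(F+A,A)$ holds" has probability $o(1)$, then the expected number of copies $A\subseteq F$ for which $\Phi(F,A)$ holds is $o(N)$.

Indeed, the version of (3) for several clauses has prefactor $O(N)$ for a tree, and weight $1$ or $1/\mu_F(A)$. In the second case, the part with $\mu_F(A)\le\delta$ contributes at most $O(N)\,\mathbb P(\mu_F(A)\le\delta)$, which Lemma 4 controls. On the remaining part the weight is bounded.

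### C. The backward algorithm

We now run the backward algorithm of [1] from $C$, releasing the variables assigned between $t_1$ and $t_2$.

**Lemma 5.** *For fixed $\ell$, the set $X_\ell=W_{t_1}^\ell(C)$ satisfies $|B_{t_1}\setminus X_\ell|=o(N)$. Consequently $|B_{t_1}\setminus W_{t_1}^\ell([N])|=o(N)$.*

*Proof.* Given $v$, let $A$ consist of the clauses containing a variable at distance less than $\ell$ from $v$. Finitely many tree shapes account for all but an arbitrarily small fraction of the variables $v$. Write $F=F_0+A$. By the cavity principle we may assume the conclusions of Lemma 3 for $F_0$, with $I$ the variables of $A$.

Suppose $v\notin X_\ell$. Flip $v$ and proceed down the tree. A flipped variable at depth $d<\ell$ lies outside $X_{\ell-d}$. It is therefore not in $D_{t_1}$, and each critical clause that it heads has a tail variable outside $X_{\ell-d-1}$. Flip one such variable in each of these clauses, and flip nothing else. All clauses of $A$ are then satisfied.

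The flipped variables of depth $\ell$ lie outside $C(F)\supseteq C(F_0)$. By Lemma 3(b), some solution of $F_0$ agreeing with $\tau$ on $D_{t_2}$ takes the required values at depth $\ell$. The variables of smaller depth do not occur in $F_0$, so we can give them the values just chosen. The result belongs to $S_{t_1}$ and flips $v$. ∎

### D. The size of one whitening step

The set $C$ depends on the whole formula. Nevertheless, Lemma 3 allows us to compute with it as if it were independent of a given clause.

**Lemma 6.** *Let $s\in\{t_1,t_2\}$, and let $X,Y$ be admissible sets that always satisfy $X\subseteq Y$. Then*

$$|W_s(Y)\setminus W_s(X)|\ge\lambda\,(N-|W_s(Y)|)\,(y^{k-1}-x^{k-1})-o(N).\tag{4}$$

*In the planted ensemble, moreover,*

$$|W_s(Y)|=Nf_{s/N}(y)+o(N).\tag{5}$$

*Proof.* Let $h$ be a uniformly chosen variable. W.h.p. $Y^{\{h\}}\setminus Y$ meets no tail of a critical clause $b\in F$ with head $h$. To see this, apply the cavity principle to $F=F_0+b$. We have $Y(F_0)\subseteq Y(F)$ and $Y^{\{h\}}(F)=Y^{\{h\}}(F_0)$, and the random tail of $b$ avoids the $o(N)$ variables of $Y^{\{h\}}(F_0)\setminus Y(F_0)$.

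Now add a random critical clause $a$ with head $h$. By this observation and Lemma 3, w.h.p. membership in $X$ and $Y$ does not change on the tail of $a$, or on any other tail with head $h$.

Let $Nn_i$ count the variables outside $D_s$ that head exactly $i$ critical clauses with tail in $Y$. Let $Nr_i$ count the critical clauses whose tail is contained in $Y$ but not in $X$, and whose head is counted by $n_{i+1}$. The quantity

$$\Delta=\lambda n_i(y^{k-1}-x^{k-1})-r_i$$

is bounded, and it changes by $o(1)$ when $a$ is added. A random clause is critical with probability $k2^{-k}$. Thus (3), with $w_a\ge1$, gives

$$\mathbb E[\Delta_+r_i]\ge\mathbb E[\Delta_+\lambda n_i(y^{k-1}-x^{k-1})]-o(1),$$

that is, $\mathbb E\Delta_+^2=o(1)$. The case $i=0$ proves (4).

In the planted ensemble $w_a=1$, and the same computation gives $\mathbb E\Delta^2=o(1)$. For $X=\emptyset$ this reads $(i+1)n_{i+1}=\lambda y^{k-1}n_i+o(1)$. Since $\sum_in_i=1-s/N$ and $\sum_iin_i=O(1)$, we get $n_0=(1-s/N)e^{-\lambda y^{k-1}}+o(1)$, which is (5). ∎

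## IV. Application to the planted ensemble

### A. The whitening core

The next lemma is a version, with assigned variables, of facts about the core and its flippable sets studied in [8].

**Lemma 7.** *Let $\lambda>\lambda_*$ and let $\theta=s/N$ range in a compact subset of $(\theta'_-,1)$. Then $|K_s|=\psi(\theta)N+o(N)$. There is also $\eta>0$ such that only $o(N)$ variables belong to some set $K_s\setminus Y$ with $Y$ closed at time $s$ and $|K_s\setminus Y|\le\eta N$.*

*Proof.* We may take the tail entries independent and uniform in $[N]$, since the absence of repeated variables within clauses has probability bounded below.

Call a variable outside $D_s$ white once every critical clause that it heads has a deleted tail entry. Delete white variables one at a time. When none is available, what remains is $K_s$. Continue afterwards with arbitrary deletions.

If only the occurrences of deleted variables are revealed, the deletion ranks of the tail entries are independent and uniform. By the Glivenko–Cantelli theorem, $(1-f_\theta(x))N+o(N)$ variables have become white after $(1-x)N$ deletions, uniformly in $x$. Since $f_\theta(x)<x$ above $\psi$ and $f_\theta(x)>x$ just below it, the first claim follows.

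Condition on $K_s=K$, and put $n=|K\setminus D_s|$. Maximality of $K$ concerns only clauses with head outside $K$. So the variables of $K\setminus D_s$ head independent numbers of clauses with tail in $K$, and these tails are uniform. The common law $(\pi_d)$ of these numbers is Poisson with parameter $\lambda(|K|/N)^{k-1}$, conditioned to be positive. With $\gamma=(k-1)n/|K|$ we find $\pi_1\gamma=R(\psi)+o(1)$, and $R(\psi)<1$.

If $Y$ is closed, each such clause with head in $K\setminus Y$ has a tail entry in $K\setminus Y$. Explore breadth first from $v\in K\setminus Y$, following one such entry per clause. We meet $q\le\eta N$ variables and $q+m$ clauses, of which $m+1$ lead to a variable already seen. For given numbers of clauses $d_1,\dots,d_q$, the expected number of such explorations is at most

$$\binom{q+m}{m+1}q^{m+1}n^{-m}\prod_{i=1}^q\pi_{d_i}\gamma^{d_i}.$$

For any $\delta>0$ the binomial coefficient is at most $(1+\delta)^{q+m}\delta^{-m-1}$. The sum over the $d_i$ is therefore at most

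$$\frac q\delta\Big[\sum_{d\ge1}\pi_d\,\big(\gamma(1+\delta)\big)^d\Big(\frac q{\delta n}\Big)^{d-1}\Big]^q .$$

Choose $\delta$ and then $\eta$ small, so that the bracket is bounded by a constant below one. Summing over $q$, the expected number of starting points is $O(1)$. ∎

### B. The computation of the backbone

Write $\theta_i=t_i/N$ and $b_i=|B_{t_i}|/N$. Lemmas 5 and 6 give, for every fixed $\ell$,

$$f_{\theta_1}^\ell(0)-o(1)\le|U_{t_1}|/N\le b_1\le f_{\theta_1}^\ell(c)+o(1).\tag{6}$$

Both densities thus lie between $\phi(\theta_1)-o(1)$ and $\psi(\theta_1)+o(1)$. Monotonicity in time and continuity of $\phi=\psi$ now prove Theorem 1(a).

Let $\lambda>\lambda_*$. We claim that for every $\zeta>0$ the event

$$\theta'_-+\zeta<\theta_1,\quad\theta_1+\zeta<\theta_2<\theta'_+-\zeta,\quad b_1>\phi(\theta_1)+\zeta,\quad b_2<\psi(\theta_2)-\zeta\tag{7}$$

has probability $o(1)$. This event does not involve the probes. Given (7) and the conclusions of Lemma 7, with probability at least $\zeta/3$ the probe $p_1$ asks to flip a variable of $K_{t_2}\setminus B_{t_2}$ that is not among the $o(N)$ exceptions. The probe is then accepted, and $|K_{t_2}\setminus C|>\eta N$. It suffices to rule out this situation.

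We have $W_{t_2}^\ell(C)\subseteq C\cap W_{t_2}^\ell([N])$ and $K_{t_2}\subseteq W_{t_2}^\ell([N])$. Hence (5) gives

$$f_{\theta_2}^\ell(c)\le f_{\theta_2}^\ell(1)-\eta+o(1).$$

Taking $\ell$ large shows that $c$ is below $\psi(\theta_2)$ by a positive constant. Since $C$ is closed, (5) also gives $f_{\theta_2}(c)\le c+o(1)$. Therefore $c\le\chi(\theta_2)+o(1)$.

Because $\chi$ is strictly decreasing, $c$ is below $\chi(\theta_1)$ by a positive constant. So $f_{\theta_1}^\ell(c)\to\phi(\theta_1)$ uniformly as $\ell\to\infty$, and (6) contradicts (7). This proves the claim.

For the rest of this section let $T$ be the first time at which $|B_t|\ge x_*N$. By (6), $T/N$ is within $o(1)$ of $[\theta'_-,\theta'_+]$.

Suppose the backbone density exceeds $\phi$ by a constant at some time before $T-\zeta N$. By monotonicity it does so on an interval of later times, during which it is still below $x_*$. For a positive fraction of the pairs $(t_1,t_2)$ this contradicts either (6) or the claim. In the same way, the density cannot fall short of $\psi$ by a constant after $T+\zeta N$.

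Before $T$, it follows from (6) and $U_t\subseteq B_t$ that these two sets differ by $o(N)$. After $T$, both $B_t$ and $K_t$ have density $\psi+o(1)$. Up to $o(N)$ variables both lie in $W_t^\ell([N])$, whose density tends to $\psi$, so they too differ by $o(N)$. Monotonicity of the sets and continuity of $\phi$ and $\psi$ extend these statements from most times to all times with $|t-T|\ge\zeta N$.

### C. Concentration of the switching time

To finish Theorem 1(b), we show that $T/N$ concentrates at its median. We use Bourgain's theorem [14] in the following form. Suppose an event in a product of finite probability spaces has probability in $[\zeta,1-\zeta]$ and total influence at most $\mathcal I$. Then fixing suitable values of at most $c_1$ coordinates changes its probability by at least $c_2>0$, where $c_1,c_2$ depend only on $\zeta$ and $\mathcal I$. The influence of a coordinate is the probability that resampling it changes the outcome.

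Fix $\tau$ and assign each variable independently with probability $\theta$. Let $P_N(\theta)$ be the probability of the increasing event $|B|\ge x_*N$. Its coordinates record which clauses are present and which variables are assigned.

If $T/N$ does not concentrate, there is $\zeta>0$ such that, along a subsequence, $P_N\in[\zeta,1-\zeta]$ on a subinterval of $[\zeta,1-\zeta]$ of length $\zeta$. Choose $\theta$ there with $P_N'(\theta)\le1/\zeta$. By Russo's formula the variables have total influence at most $2P_N'$. Adding a clause enlarges the backbone no more than assigning one of its true variables does. By symmetry the clauses thus have total influence at most $2\alpha P_N'$, and Bourgain's theorem applies.

Now fix boundedly many coordinates. The resulting probability is at most the one obtained by assigning all the variables involved. Up to $o(1)$, it is at least the one obtained by leaving them all unassigned, because boundedly many given clauses are w.h.p. absent. By symmetry, either operation shifts the binomial number of assigned variables by $O(1)$, and so changes $P_N$ by $o(1)$. This contradiction proves Theorem 1. ∎

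## V. Application to the uniform ensemble

Equation (5) is no longer available. We replace it by (4) and a contraction estimate. Throughout, $\lambda_0$ is large in terms of $\varepsilon$, and

$$u=1-t/N,\qquad u_0=\frac{\lambda}{k\ln2},\qquad\xi=\frac1{k\lambda^3},\qquad\eta_0=9^{-1/\varepsilon}.$$

### A. First moment estimates and the location of the transition

This subsection uses the planting method of [15]. The distance estimates, and the value $u_0$, follow [7].

For $k\ge4$ and $\alpha\le2^k\ln2-k$, it is known [7, Theorem 5.2] that w.h.p.

$$N^{-1}\ln Z\ge\ln2+\alpha\ln(1-2^{-k})-0.99\,\lambda2^{-k}.$$

Monotonicity in the number of clauses carries this over to the Poisson model. Using $Z\ge1$ when $\alpha\ge2^k\ln2-2k$, we get w.h.p., throughout our range,

$$N^{-1}\ln Z\ge\ln2-\lambda/k-k^22^{-k}.\tag{8}$$

Given $\alpha$, the uniform law of $(F,\tau)$ has density $e^{N(\ln2-\lambda/k)}/Z$ with respect to the planted law. Hence an event of planted probability at most $e^{-N/k^5}$ has probability $o(1)$ in the uniform ensemble.

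**Lemma 8.** *W.h.p. the following hold for all $t$.*

(a) *If $u\le3\lambda/k$, no closed set has a complement of size in $[\xi N,N/(2k)]$.*

(b) *No element of $S_t$ flips $zN\ge N/(2k)$ variables in any of the following cases: $u\le(1-\varepsilon)u_0$; or $u\le1.02u_0$ and $z\le0.4u_0$; or $\lambda\ge k/3$ and $z\le1/100$.*

(c) *If $u\ge\lambda/k$, every $Y\supseteq D_t$ with $\lambda y^{k-1}\le\eta_0$ satisfies $|W_t(Y)\setminus D_t|\le\varepsilon uN$.*

*Proof.* We bound the planted probabilities.

(a) There are at most $(eu/z)^{zN}\le(3e\lambda^4)^{zN}$ possible complements of size $zN$. Each set is closed with probability $\exp[-\lambda z(1-z)^{k-1}N+O(1)]$, and $(1-z)^{k-1}\ge1/2$. The product is at most $e^{-zN}\le e^{-N/k^4}$.

(b) Let $h_2$ be the binary entropy in bits. If $u\le\beta u_0$, the expected number of such solutions is at most

$$\exp\Big\{\frac{\lambda N}k\Big[\beta\,h_2\Big(\frac z{\beta u_0}\Big)-1+e^{-kz}\Big]\Big\}.$$

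Take $\beta=1-\varepsilon$ in the first case and $\beta=1.02$ in the second. For $1/2\le kz\le\sqrt\lambda$ the entropy term is small, and $e^{-kz}<0.61$. For larger $kz$ the exponential is small, and the entropy term is at most $1-\varepsilon$ or $1.02\,h_2(0.4)<0.991$, respectively. So the bracket is at most $-\varepsilon/2$. In the third case the exponent is at most $N[h_2(0.01)\ln2-(1-e^{-1/2})/3]<-N/20$.

(c) There are at most $4^{uN}$ choices for $Y$ and for a set of at least $\varepsilon uN$ new heads. Each choice has probability at most $(\eta_0+o(1))^{\varepsilon uN}$. The total is at most $2^{-uN}$. ∎

Let $V_t$ be the set of variables flipped by those elements of $S_t$ that flip fewer than $N/(2k)$ variables. Then

$$|V_t|<\xi N\quad\text{and}\quad N-|K_t|<\xi N\qquad\text{if }u\le3\lambda/k.\tag{9}$$

For the first bound, add the flipped sets one at a time. Each has size below $\xi N$, and each partial union has a closed complement, so the union cannot cross the gap in (a). For the second, delete white variables one at a time as in Lemma 7, and note that every intermediate set is closed. Iterating (c) from $D_t$ gives

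$$|U_t\setminus D_t|\le\varepsilon uN\qquad\text{if }u\ge\lambda/k.\tag{10}$$

The two branches are therefore far apart for $\lambda/k\le u\le3\lambda/k$, an interval with $u_0$ in its interior.

We can now prove Theorem 2(b). Lemma 8(b) gives $1-T/N\ge(1-\varepsilon)u_0-1/N$. For the other bound, take the last $t$ with $u\ge(1+\varepsilon)u_0$; if there is none, the bound is trivial. With probability at least $1-1/N$ we have $|S_t|\ge2^{-t}Z/N$. By (8) this exceeds $2^{\xi N}$, so (9) forces $T>t$.

Part (d) is proved in the Appendix and implies that w.h.p. $T\ge1$. By Lemma 8(b), some element of $S_{T-1}$ then flips at least $0.4u_0N$ variables. The complement of $B_T$ is $V_T$. Part (c) now follows from (b), (9) and (10).

### B. A contraction estimate

**Lemma 9.** *Let $X,Y$ be admissible, with $X$ always closed at time $t_1$. Put $\kappa=\lambda k(1-x)y^{k-2}$. On the event $\kappa\le1/20$,*

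$$|W_{t_1}(Y)\setminus X|\le\tfrac12|Y\setminus X|+o(N).$$

The difficulty is that the weight $w_a$ in (3) could be correlated with a failure of this bound. We handle it by conditioning the measure $\mu_F$ on failure.

*Proof.* Put $\rho=|Y\setminus X|/N$ and $\rho'=|W_{t_1}(Y)\setminus X|/N$. Fix $r>0$ and a continuous function $G(\rho,\rho',\kappa)\in[0,1]$ that vanishes unless $\rho<r<2\rho'$ and $\kappa<1/10$. By compactness it suffices to prove $\mathbb EG\to0$ for each such $G$.

Let $m(F)=\mathbb E[G\mid\alpha,F]$. Let $\nu$ be the conditional law of $\tau$, the order, the times and the probes, reweighted by $G/m$. Let $\mathcal E_a$ be the event that $a$ is critical, with head outside $X$ and with tail contained in $Y$ but not in $X$. Since $X$ is closed, $N\rho'\le\sum_{a\in F}\mathbb I(\mathcal E_a)$. For $\delta>0$, (3) gives

$$\frac r2\,\mathbb E\frac m{m+\delta}\le\mathbb E\Big[\alpha\,\frac{\mathbb E[G\,\mathbb I(\mathcal E_a)\mid\alpha,F+a]}{m(F+a)+\delta}\Big],$$

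where in the inner expectation $\tau$ is drawn from $\mu_{F+a}$.

The fraction is at most one. When $\mu_F(a)\ge\delta$, multiply its numerator and denominator by $\mu_F(a)$. By Lemma 3, adding a clause satisfied by $\tau$ changes $G$ by $o(1)$, and w.h.p. $\mathcal E_a$ holds in $F+a$ only if it holds for the sets computed in $F$. Up to $o(1)$, the fraction is thus at most $m\nu(\mathcal E_a)/(m\nu(a)+\delta^2)$. Consequently

$$\frac r2\,\mathbb E\frac m{m+\delta}\le\mathbb E\Big[\frac m{m+\delta^2}\,\Gamma\Big]+\alpha_2\,\mathbb P(\mu_F(a)<\delta)+o(1),\qquad\Gamma=\alpha\,\mathbb E_a\frac{\nu(\mathcal E_a)}{\nu(a)},\tag{11}$$

with the convention $0/0=0$.

To bound $\Gamma$, choose the positions of the head and of one tail variable in $Y\setminus X$. Dropping the latter literal from $a$ only decreases the denominator. Averaging over that literal then contributes at most $r/2+o(1)$ to the numerator. Let $I=(i_1,\dots,i_{k-1})$ be the remaining variables, with $i_1$ the head. We obtain

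$$\Gamma\le r\lambda k\ \mathbb E_I\sum_{\omega\in\{\pm1\}^I}\frac{\nu(\tau_I=\omega^*,\ i_1\notin X,\ i_2,\dots,i_{k-1}\in Y)}{\nu(\tau_I\ne\omega)}+o(1),$$

where $\omega^*$ is $\omega$ with its first entry reversed. Since $\kappa<1/10$ under $\nu$, the terms with denominator at least $1/2$ contribute at most $r/5+o(1)$ to $\Gamma$.

The other terms have $\nu(\tau_I=\omega)>1/2$. They contribute at most $2r\lambda k\,\mathbb E_\sigma\mathbb E_IQ$, where $\sigma$ is a solution drawn from $\nu$ and

$$Q=\nu(\tau_I=\sigma_I^*)/\nu(\tau_I\ne\sigma_I)\le1 .$$

Call $\tau$ *far* if its distance from $\sigma$ exceeds $N/100$. There are two cases.

- Suppose $\lambda<k/3$. Let $q$ be the $\nu$-probability that $\tau=\sigma$ on $i_2,\dots,i_{k-1}$. Then $Q\le\min(1,q/(1-q))\le2q$. By (8), the solutions that are not far have $\nu$-mass at most $e^{-N/4}/m$. Hence $\mathbb E_Iq\le0.99^{k-2}+e^{-N/4}/m$.
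- Suppose $\lambda\ge k/3$. Apply Lemma 8(b) and (9) at $t=0$, with $\sigma$ as reference solution. They hold outside a set of $\nu$-mass $o(1)/m$. The solutions that are not far then differ from $\sigma$ only within one set of fewer than $\xi N$ variables. If $i_1$ is outside that set, then $Q\le2q$, where $q$ is now conditioned on $\tau$ being far. Here $\mathbb E_Iq\le0.99^{k-2}$.

In both cases $\mathbb E_\sigma\mathbb E_IQ\le\xi+2\cdot0.99^{k-2}+o(1)/m$. The last term is harmless in (11), because it is multiplied by at most $m/\delta^2$. For large $\lambda_0$ we may therefore replace $\Gamma$ by $r/4$.

Pass to a subsequence on which $m$ converges in law to some $m_\infty$, and then let $\delta\to0$. By Lemma 4, (11) becomes $\frac r2\mathbb P(m_\infty>0)\le\frac r4\mathbb P(m_\infty>0)$. So $m_\infty=0$, and $\mathbb EG\to0$. ∎

### C. The computation of the backbone

We now prove Theorem 2(a), writing $u=1-t_1/N$.

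*After $T$.* Suppose $t_1\ge T$. By (9), both $X=B_{t_1}$ and $X=K_{t_1}$ give $\kappa\le\lambda^{-2}$ for every $Y$. Iterating Lemma 9,

$$|W_{t_1}^\ell([N])\setminus X|\le2^{-\ell}N+o(N).$$

Combine this with $K_{t_1}\subseteq W^\ell_{t_1}([N])$ and Lemma 5, and let $\ell\to\infty$. We obtain $|B_{t_1}\triangle K_{t_1}|=o(N)$.

*Before $T$.* Fix $0<\zeta<1/k$. Consider the event that $t_1\le T-2\zeta N$ and $|B_{t_1}\setminus U_{t_1}|>\zeta N$. It involves neither $t_2$ nor the probes. Given this event and the conclusions of Sec. V A, a second event has probability bounded below: $T-\zeta N\le t_2<T$, and $p_1$ asks to flip a variable outside $B_{t_2}\cup V_{t_2}$. Indeed there are at least $(1/(2k)-\xi)N$ such variables. It suffices to show that w.h.p. the two events do not occur together.

Suppose they do. The probe $p_1$ is accepted, so every element of $S^j$ flips at least $N/(2k)$ variables. The decreasing sets $X_\ell=W_{t_1}^\ell(C)$ therefore have densities $x_\ell\le1-1/(2k)$. Isolated variables of $D_{t_2}\setminus D_{t_1}$ are removed in the first step, so w.h.p.

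$$x_0-x_1\ge\gamma:=\zeta e^{-k\alpha_2}/2 .$$

By (4) and convexity,

$$x_\ell-x_{\ell+1}\ge R(x_\ell)(x_{\ell-1}-x_\ell)-o(1).$$

We have $R(x)\ge1$ whenever $x\le1-1/(2k)$ and $\lambda x^{k-1}>\eta_0$. To check this, put $z=(k-1)(1-x)\ge1/3$, so that $R(x)\ge z\lambda x^{k-1}$. If $z\ge1/\eta_0$ we are done. Otherwise $R(x)\ge\lambda e^{-2/\eta_0}/3\ge1$.

The decrements thus remain at least $\gamma-o(1)$ until $\lambda x_\ell^{k-1}\le\eta_0$, which must happen within a bounded number of steps. Lemma 8(c) then gives $x_\ell\le1-u/2$ for all later $\ell$. Since $u\ge\lambda/k$, the pair $X=U_{t_1}$, $Y=X_\ell$ has

$$\kappa\le\lambda ku(1-u/2)^{k-2}\le\lambda^2e^{-\lambda/3}\le1/20.\tag{12}$$

By Lemma 9, each further step at least halves $|X_\ell\setminus U_{t_1}|$, up to $o(N)$. For a large fixed $\ell$, Lemma 5 gives $|B_{t_1}\setminus U_{t_1}|<\zeta N$, a contradiction.

*From most times to all times.* Note that $U_{t_2}\subseteq W_{t_1}(U_{t_2})\cup(D_{t_2}\setminus D_{t_1})$. If $t_2\le T$ and $t_2-t_1\le N/k$, then (10) shows that (12) holds for $X=U_{t_1}$, $Y=U_{t_2}$. Lemma 9 gives

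$$|U_{t_2}\setminus U_{t_1}|\le2(t_2-t_1)+o(N).$$

The same bound holds for $K$ when $t_1\ge T$. Any time away from $0$, $T$ and $N$ lies between nearby times at which all our estimates hold, and monotonicity transfers the conclusion to it. Times close to $N$ are trivial. For times close to $0$ we use $|U_{\zeta N}|\le2\zeta N$, which the Appendix proves for small $\zeta$. This proves Theorem 2(a). ∎

## VI. Conclusions

In the ensembles treated here, each branch of the hysteresis loop of [1] describes the backbone during part of the decimation. Before the switch, UCP is asymptotically complete: an unlimited search would find only $o(N)$ further implications, even if the reference solution has a much larger core. After the switch, all but $o(N)$ of the core is implied. In the planted ensemble this also characterizes the tip of the loop without reference to an algorithm: the backbone density can jump by a positive amount only when $\lambda>\lambda_*$.

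Several questions remain open. We have not proved that $\theta_N$ converges, or that $T/N$ concentrates in the uniform ensemble. Uniform formulas with small $k$, including the simulations of [1], are not covered. We do not know whether the switch stays strictly inside the loop near its tip. Finally, we expect $T/N\to0$ as $\alpha\uparrow\alpha_{\rm s}$, so that the new line would continue the satisfiability threshold into the $(\alpha,\theta)$ plane. Theorem 2(d) shows only that it does not reach the axis earlier.

## Appendix: Proof of Theorem 2(d)

We need satisfiability to survive a small density of shorter clauses. The proof adapts to mixed lengths Carenini's comparison of short and full clauses and a deletion argument of OpenAI, both as presented by Panchenko [16].

**Lemma 10.** *Let $k\ge10$ and $\alpha<\alpha_{\rm s}$. On $n$ variables take Poisson numbers of random $k$-clauses and $(k-1)$-clauses, with means $\alpha n$ and $\beta n$. Then $\lim_{\beta\to0}\limsup_n\mathbb P(\text{unsatisfiable})=0$.*

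*Proof.* Fix $\alpha'\in(\alpha,\alpha_{\rm s})$. Start with the short clauses, and let $k$-clauses arrive at rate one. An $r$-assignment may give up to $r$ variables a value $*$ that satisfies both of their literals. Let $H_r$ be the first time at which no $r$-assignment satisfies the formula, capped at $\alpha'n$. For $r=\lceil2\beta n\rceil$ we have w.h.p. $H_r=\alpha'n$, by starring one variable of each short clause.

For a variable $v$, let $\mathcal A_s$ be the set of $r$-assignments of the other variables that satisfy, at time $s$, all clauses avoiding $v$. Let $H_r^v\ge H_r$ be the time at which it becomes empty, with the same cap. We claim that, uniformly in $r$, $v$ and $\beta\le1$,

$$\mathbb E(H_r^v-H_r)^{3/2}=O(1).\tag{A1}$$

An optimal $(r+1)$-assignment may be taken with exactly $r+1$ stars, so

$$(r+1)(H_{r+1}-H_r)^{3/2}\le\sum_v(H_r^v-H_r)^{3/2}.$$

Thus (A1) gives $\mathbb E(H_{r+1}-H_r)=O((n/(r+1))^{2/3})$. Summing, $\mathbb E(H_{\lceil2\beta n\rceil}-H_0)=O(\beta^{1/3}n)$, and Markov's inequality proves the lemma.

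It remains to prove (A1). Take the clauses that contain $v$ with a given sign, up to time $\alpha'n$, and remove $v$ from them. They form a *batch*: a Poisson number, of bounded mean, of random clauses of lengths $k-1$ and $k-2$. The two batches are independent of each other and of $(\mathcal A_s)$.

Let $s_i$ be the first time at which a fresh batch would eliminate all of $\mathcal A_s$ with probability at least $2^{-i}$. If $H_r<\alpha'n$, both batches eliminate $\mathcal A_{H_r}$. Therefore

$$\mathbb P\big(H_r<\min(s_i,\alpha'n)\mid(\mathcal A_s)_s\big)\le4^{-i}.\tag{A2}$$

Consider any nonempty family of $r$-assignments, and let $x\le1/2$ be the fraction of literals false throughout it. One clause of a batch eliminates the family with probability at most $x^{k-2}$. Unless $x=O(1/n)$, a group of $\Lambda$ random $k$-clauses does so with probability at least $\frac12\min(1,\Lambda(x/2)^k)$. Replacing the former by the latter therefore loses at most $O(\Lambda^{-(k-2)/2}+n^{-(k-2)})$ in elimination probability.

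Put $q=2^{-i}\ge1/n$, and take $\Lambda$ to be a large multiple of $q^{-2/(k-2)}$. Replace the clauses of a batch one by one. The resulting collection of $k$-clauses eliminates $\mathcal A_{s_i}$ with probability at least $q/2$. Repeating this trial independently and using Wald's identities, we find that $L_i=(H_r^v-s_i)_+$ has $\mathbb EL_i^2=O(\Lambda^2/q^2)$. For $k\ge10$ this gives $\mathbb EL_i^{3/2}=O(2^{15i/8})$.

Finally, split according to the interval $[s_{i+1},s_i)$ that contains $H_r$. By (A2), the left side of (A1) is at most

$$\mathbb EL_0^{3/2}+\sum_{i<\lfloor\log_2n\rfloor}4^{-i}\,\mathbb EL_{i+1}^{3/2}+O(n^{3/2}n^{-2})=O(1).\qquad∎$$

We now prove Theorem 2(d). Let $\bar D$ be the smallest superset of $D_{\zeta N}$ that contains all the variables of every clause having at least two variables in it. This set is closed, so it contains $U_{\zeta N}$. It does not depend on $\tau$.

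If $|\bar D|>2\zeta N$, then some $\zeta N+O(1)$ further variables span, together with $D_{\zeta N}$, at least $\zeta N/(k-2)$ clauses. A union bound gives this event probability at most $\big(O(\zeta^{1/(k-2)})\big)^{\zeta N}$. So for small $\zeta$, w.h.p. $|\bar D|\le2\zeta N$.

Conditioning on the value of $\bar D$ involves only clauses with at least two variables in it. Form $F^*$ from the other clauses by erasing their literals on $\bar D$. On the $n=N-|\bar D|$ remaining variables, $F^*$ is a formula as in Lemma 10, with densities at most $\alpha_2$ and $O(\zeta)$. Every solution of $F^*$, completed by $\tau$ on $\bar D$, belongs to $S_{\zeta N}$.

Apply Lemma 10 at a density slightly above $\alpha_2$. With probability tending to one as $N\to\infty$ and then $\zeta\to0$, the formula $F^*$ remains satisfiable after one more random clause is added. If half of its variables were constant on its solutions, that clause would destroy satisfiability with probability at least $4^{-k}-o(1)$. Hence, with probability tending to one in the same limit, $N-|B_{\zeta N}|\ge N/3$. On the other hand, by Theorem 2(b) and (9), w.h.p. $T\le\zeta N$ implies $N-|B_{\zeta N}|\le|V_T|<\xi N$. This proves (d). ∎
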